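# Confounded Budgeted Causal Bandits Have Every Rational Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the simple regret of a causal bandit can decrease with the budget $B$ when the causal graph has hidden confounders and some arms are expensive or unaffordable. The known guarantees scale as $B^{-1/2}$. We determine all possible minimax exponents. Every nontrivial instance has minimax simple regret $B^{-\gamma}$, up to a logarithmic factor, for a rational $\gamma\in[0,1/2]$, and one algorithm attains this rate on all instances. Conversely, every such exponent occurs. For each rational $\gamma\in(0,1/2)$, we construct a graph with binary variables and atomic interventions whose minimax regret is $\Theta(\min\{B^{-\gamma},\sqrt{c/B}\})$, uniformly in the cost $c$ of the treatment. In this graph, the effect of every arm is identifiable by do-calculus and the treatment satisfies overlap. With interventions on two variables, the optimal budget can depend on the costs through their geometric mean.

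## 1 Introduction

In a multi-armed bandit (MAB), a learner pulls arms in sequence to find one with the largest expected reward. In a causal MAB, the arms are interventions on a system with a known causal graph, and each pull reveals all observed variables. One arm can therefore be evaluated from pulls of others (Lattimore et al., 2016).

This matters most when the arms have different costs. Suppose a clinician must decide whether to recommend an operation. Assigning it at random is very expensive, whereas changing a referral rule is cheap. How well can she decide with a given budget, and when should she pay for the trial?

Jamshidi, Etesami and Kiyavash (2024) studied this problem with hidden confounders and non-uniform costs. Their simple regret bound, like its predecessors, has the form $\sqrt{\kappa/B}$ up to logarithms. It is natural to expect that only the right $\kappa$ remains to be found, since the variables are binary and the model is finite-dimensional. Cheap arms should then either fail to determine the effect of an expensive arm, or determine it at rate $B^{-1/2}$. We show that this expectation is false, and we find all exponents that can occur.

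**Contribution:** We establish the following results.

- Every nontrivial instance has a rational minimax exponent $\gamma\in[0,1/2]$. Algorithm 1 attains it without being given $\gamma$ (Theorem 1).
- Every rational $\gamma\in[0,1/2]$ occurs with binary variables and atomic arms. This is our main result (Theorem 3 and Corollary 4). Its upper and lower bounds match up to constants, for all budgets and all costs of the treatment.
- Non-uniform costs can enter the optimal budget through a geometric mean. One instance can pass through arbitrarily many exponents as the budget grows (Theorem 7).
- Without hidden confounders, rewards that are determined by the affordable arms can always be learned at rate $B^{-1/2}$ (Proposition 2).

### 1.1 Related Work

Lattimore et al. (2016) analyze parallel graphs with unit costs, and Nair et al. (2021) introduce a budget in no-backdoor graphs. Maiti et al. (2022) allow hidden confounders with unit costs and prove a lower bound for trees. Jamshidi et al. (2024) allow non-uniform costs and state the bound $\mathcal O\big(\sqrt{(n(\mathbf q)/B)\log(NB/n(\mathbf q))}\big)$. Here $N$ is the number of intervenable variables and $n(\mathbf q)$ is a threshold on the total cost of rarely observed arms.

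Lee et al. (2019) and Kivva et al. (2022) study identification from a collection of experiments. The latter give a complete algorithm for strictly positive distributions. Akbari et al. (2022) minimize the cost of identification, and Maringgele and Etesami (2026) select experiments to tighten bounds. Hwang et al. (2024) and Chen and Darwiche (2024) consider weaker positivity constraints. Kivva et al. (2026) exhibit a quantity that is identified from incomplete margins but has no rational formula. These works concern exact distributions and do not give minimax rates.

Finite partial monitoring games and feedback graphs admit only finitely many cumulative regret exponents (Bartók et al., 2014; Alon et al., 2015). With infinitely many outcomes, a continuum is possible (Lattimore, 2022). Slow estimation rates are known for finite mixtures (Heinrich and Kahn, 2018) and for treatment effects whose propensities approach zero (Khan and Tamer, 2010). In our examples the propensity lies in $[1/4,3/4]$.

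Theorem 1 combines two established tools: moduli of continuity (Donoho and Liu, 1991; see also Foster et al., 2021) and finite bounds on hidden state spaces (Rosset et al., 2018; Zhang et al., 2022). Our graphs extend the napkin graph (Pearl and Mackenzie, 2018). The lower bound builds on the parity models of Shpitser and Pearl (2006) and the perturbations of Evans (2018). The idea that a nearly deterministic variable limits confounding bias also underlies instrumental variable bounds (Balke and Pearl, 1997).

## 2 Preliminaries

Capital letters denote variables, lowercase letters their values, and bold letters sets. All observed variables take values in $\{-1,1\}$.

**Causal structure:** Let $\mathcal G$ be an acyclic directed mixed graph on a set $\mathbf V$ of $n$ observed variables. A *model* assigns an independent hidden variable, of arbitrary range, to each bidirected edge. It assigns to each $V\in\mathbf V$ a mechanism $f_V(v\mid\mathbf{pa},\mathbf u)$, which depends on the parents of $V$ and on the hidden variables adjacent to $V$.

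Given overlap levels $\alpha_V\in[0,1/2)$, let $\mathcal M$ be the class of all models with $f_V\ge\alpha_V$ for every $V$. Taking $\alpha_V=0$ leaves the mechanism of $V$ unrestricted.

**Causal multi-armed bandits:** The set $\mathcal A$ consists of hard interventions that leave the reward variable $Y$ free, and it contains $a_0=do()$. An arm is *atomic* if it sets at most one variable. Pulling $a$ costs $c_a\in[1,\infty]$, with $c_{a_0}=1$, and returns an independent sample of $\mathbf V$ from the interventional distribution $P_a$. Its expected reward is $\mu_a=P_a(Y=1)$. An infinite cost describes an arm that can be recommended but not tried. Primes refer to a second model $M'$, as in $P'_a$ and $\mu'_a$.

**Simple regret:** The learner knows $\mathcal M$, $\mathcal A$ and the costs. It pulls arms adaptively at total cost at most $B$. It then recommends an arm $\hat a$ from a given set $\mathcal A_r\subseteq\mathcal A$. Our examples have $\mathcal A_r=\mathcal A$, except in Theorem 7. Define
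$$\Delta_M(a)=\max_{b\in\mathcal A_r}\mu_b-\mu_a,\qquad R^*(B)=\inf_{\text{learner}}\ \sup_{M\in\mathcal M}\mathbb E_M\,\Delta_M(\hat a).$$
An instance is *trivial* if one arm of $\mathcal A_r$ is optimal in every model.

We write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. The information per unit cost that separates two models is
$$d(M,M')=\max_{a:\,c_a<\infty}H^2(P_a,P'_a)/c_a .$$
The letter $C$ denotes a positive constant that may change between occurrences.

## 3 Simple Regret in General Graphs

Algorithm 1 does not commit to an identification formula. It considers every model and discounts its regret according to how badly it fits the data.

> **Algorithm 1: Discounted Worst-Case Recommendation**
>
> **Input:** $\mathcal M$, $\mathcal A$, $\mathcal A_r$, the costs, $B$
>
> 1. Pull each arm $N_a=\lfloor B/(|\mathcal A|c_a)\rfloor$ times. Let $\hat P_a$ be its empirical distribution.
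> 2. For $M'\in\mathcal M$, set $\Lambda(M')=\max_a N_aH^2(\hat P_a,P'_a)$, where terms with $N_a=0$ are zero.
> 3. Return $\hat a\in\arg\min_{a\in\mathcal A_r}\ \sup_{M'\in\mathcal M}\Delta_{M'}(a)\exp(-\Lambda(M')/2^{n+1})$.

**Theorem 1.** *For every nontrivial instance, there are a rational $\gamma\in[0,1/2]$ and a constant $C$ such that, for all $B\ge2$,*
$$C^{-1}B^{-\gamma}\le R^*(B)\le C\,(\log B/B)^{\gamma}.$$
*Algorithm 1 attains the upper bound.*

The proof is in Appendix B. We call $\gamma$ the *minimax exponent*. If all costs are finite and fixed, then $\gamma=1/2$, because every reward can be estimated directly. The next result, proved in Appendix E, gives a second case with the usual rate.

**Proposition 2.** *Suppose $\mathcal G$ has no bidirected edges. If the distributions of the finite-cost arms determine $\mu_a$ on $\mathcal M$ for every $a\in\mathcal A_r$, then Algorithm 1 has worst-case regret $\mathcal O(B^{-1/2})$.*

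## 4 Simple Regret in Relay Graphs

Fix integers $p,m\ge1$. Rows are indexed by $i\in[m]$ and columns by $j\in[p]$.

**Definition (Relay graph).** The graph $\mathcal G_{p,m}$ has a treatment $X$, a reward $Y$, *relays* $Z_{ij}$, *links* $L_{i0},\dots,L_{ip}$, and further variables $S_1,\dots,S_{p+1}$, $W_i$, $\bar W_i$, $K$, $\bar K$. Its directed edges are
$$S_j\to Z_{ij}\to S_{j+1},\qquad S_{p+1}\to X\to Y,\qquad W_i\to\bar W_i\to X,\qquad K\to\bar K\to X,$$
together with an edge into $K$ from every relay and every link.

Its bidirected edges are $K\leftrightarrow X$, the *spine*
$$X\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_m\leftrightarrow S_1\leftrightarrow Y,$$
and, for each $i$, a *detour* around $W_i$,
$$W_{i-1}\leftrightarrow L_{i0}\leftrightarrow Z_{i1}\leftrightarrow L_{i1}\leftrightarrow\cdots\leftrightarrow Z_{ip}\leftrightarrow L_{ip}\leftrightarrow W_{i+1}.$$
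Here $W_0=X$ and $W_{m+1}=S_1$.

We assume overlap only for the treatment: $\alpha_X=1/4$, and $\alpha_V=0$ otherwise. The arms $a_0$, $do(W_i=\pm1)$ and $do(\bar K=\pm1)$ cost one. The two arms $do(X=\pm1)$ cost $c$. All constants in this section and the next depend only on $p$ and $m$.

**Theorem 3.** *Let $\gamma=p/(2p+m)$. On $\mathcal G_{p,m}$, for all $B\ge1$ and $c\in[1,\infty]$,*
$$R^*(B)=\Theta\Big(\min\big\{B^{-\gamma},\ \sqrt{c/B}\big\}\Big).$$
*Algorithm 1 attains the upper bound.*

For example, $\mathcal G_{1,1}$ has eleven binary variables and exponent $1/3$ when $c=\infty$.

**Corollary 4.** *The set of minimax exponents is exactly $\mathbb Q\cap[0,1/2]$. Atomic arms suffice to realize all of them.*

**Remark 1.** The relay graph meets the identifiability assumption of Jamshidi et al. (2024): every arm's effect is computable from a strictly positive observational distribution. For $W_i$ and $\bar K$, no bidirected path joins the variable to one of its children, which suffices (Tian and Pearl, 2002).

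For $X$, write $Q[\mathbf T]$ for the distribution of $\mathbf T$ when all other variables are set, and apply the rules of Tian and Pearl (2003). No parent of $X$ has a bidirected edge, so $\{X,Y\}$ is ancestral within its c-component. Hence $Q[\{X,Y\}]$ is identifiable. Since there is no edge $X\leftrightarrow Y$, its factor $Q[\{Y\}]=P(y\mid do(x))$ is identifiable too.

**Remark 2.** The budget needed for a small regret $\varepsilon$ has order $\min\{\varepsilon^{-2-m/p},\,c\,\varepsilon^{-2}\}$. Whether to buy the expensive experiment thus depends on the required accuracy, with a transition at $\varepsilon=c^{-p/m}$. No expression $\sqrt{\kappa/B}$, with $\kappa$ determined by the graph, costs and overlap levels, describes both regimes.

Our hard models change with $B$, so there is no conflict with model-dependent bounds. They satisfy $\bar K=K$, which makes both treatment arms infrequent in the sense of Jamshidi et al. (2024) and gives $n(\mathbf q)\ge2c$. At $c=B$ their bound is vacuous, whereas Algorithm 1 has regret $\mathcal O(B^{-\gamma})$.

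### 4.1 Two ways of using cheap arms

Write $\mu_x$ for the reward of $do(X=x)$. For a model $M$, define
$$\pi_{ij}(z\mid s)=P\big(Z_{ij}=z\mid do(S_j=s)\big),\qquad \beta_{ij}=\max_z\min_s\pi_{ij}(z\mid s).$$
A relay with small $\beta_{ij}$ nearly copies or negates its parent.

Intervening on $W_i$ breaks the spine, so confounding must pass through detour $i$. Each nearly deterministic relay on that detour weakens it by another factor.

**Lemma 5.** *For $M,M'\in\mathcal M$, each row $i$, and $a=do(W_i=1)$,*
$$|\mu_x-\mu'_x|\le C\Big(H(P_a,P'_a)+\prod_j\beta_{ij}\Big).$$

Intervening on $\bar K$ makes the links irrelevant to $X$. Noise in a whole column of relays then provides a natural experiment that cuts $S_1$ off from $X$. Let $e_j=do(\bar K=1)$ for every $j$.

**Lemma 6.** *For $M,M'\in\mathcal M$ and each column $j$,*
$$|\mu_x-\mu'_x|^2\prod_i\beta_{ij}\le C\,H^2(P_{e_j},P'_{e_j}).$$

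If every $\beta_{ij}$ equals $\beta$, the first method has bias $\beta^p$ and the second has error $(\beta^mB)^{-1/2}$. These balance at $B^{-p/(2p+m)}$. Appendix C proves both lemmas and treats unequal $\beta_{ij}$.

### 4.2 Several cost levels

Let $\mathcal G^+_{p,m}$ be obtained by adding variables $D_j$ with edges $S_j\to D_j\to S_{j+1}$. Replace the arms on $\bar K$ by the arms $e_j=do(\bar K=1,D_j=1)$, with costs $c_j\in[1,\infty)$. The learner must recommend one of the two treatment arms. Lemmas 5 and 6 hold for this instance as well.

**Theorem 7.** *On $\mathcal G^+_{p,m}$, for all $B\ge1$ and all costs $c,c_1,\dots,c_p$,*
$$R^*(B)=\Theta\bigg(\min\Big\{\sqrt{c/B},\ \min_{J\subseteq[p]}\Big(\prod_{j\in J}\frac{c_j}{B}\Big)^{1/(2|J|+m)}\Big\}\bigg),$$
*where the empty product is one. Algorithm 1 attains the upper bound.*

A nonempty set $J$ corresponds to the budget $\varepsilon^{-2-m/|J|}\big(\prod_{j\in J}c_j\big)^{1/|J|}$. When $c_1\ll\dots\ll c_p\ll c$, the regret exponent takes the successive values $\frac1{2+m},\frac2{4+m},\dots,\frac p{2p+m},\frac12$.

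## 5 Lower Bounds

The lower bounds in Theorems 3 and 7 come from one construction. Fix $\beta_1,\dots,\beta_p\in(0,1/2]$. The *base model*, with mechanisms $f^0_V$ and distributions $P^0_a$, ignores the hidden variables:

- $X,Y,K,S_1$, the $W_i$ and the links are independent fair signs.
- $\bar K=K$, $\bar W_i=W_i$ and, in $\mathcal G^+_{p,m}$, $D_j=S_j$.
- If $S_j=1$, then $Z_{ij}=1$. If $S_j=-1$, then $Z_{ij}=1$ with probability $\beta_j$.
- $S_{j+1}$ is the minimum of its parents.

Let $I_j=\mathbf 1\{S_j=-1\}$. Under every arm, $I_1\ge I_2\ge\dots\ge I_{p+1}$. A drop from $I_j$ to $I_{j+1}$ requires all $m$ relays of column $j$ to flip.

**Lemma 8.** *Let $\lambda=1/(4m+6)$ and $|\varepsilon|\le\lambda^n\prod_j(\beta_j/2)$. There is a model $M_\varepsilon\in\mathcal M$ such that, for every arm $a$,*
$$P^\varepsilon_a(\mathbf v)=P^0_a(\mathbf v)\,(1+\varepsilon xy\chi_a),\qquad \chi_a=\begin{cases}I_1&\text{if $a$ intervenes on $X$,}\\ I_1-I_{p+1}&\text{otherwise.}\end{cases}$$

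With all $\beta_j=\beta$, a treatment effect of order $\beta^p$ is therefore hidden from all other arms at once, except on an event of probability at most $p\beta^m$. The proofs are in Appendix D.

## 6 Conclusion

We showed that the minimax simple regret exponents of confounded budgeted causal bandits are exactly the rationals in $[0,1/2]$. Cheap experiments can determine a treatment effect in every model and still reveal it at an arbitrarily slow polynomial rate. Our constants depend on the graph, and we make no claim that Algorithm 1 is computationally efficient. A graphical rule for the exponent of a given instance remains to be found.

## References

- Akbari, Etesami, Kiyavash (2022). Experimental design for causal effect identification. arXiv:2205.02232.
- Alon, Cesa-Bianchi, Dekel, Koren (2015). Online learning with feedback graphs: beyond bandits. *COLT*.
- Balke, Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA*.
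- Bartók, Foster, Pál, Rakhlin, Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*
- Basu, Pollack, Roy (2006). *Algorithms in Real Algebraic Geometry*. Springer.
- Chen, Darwiche (2024). Constrained identifiability of causal effects. arXiv:2412.02869.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Evans (2018). Margins of discrete Bayesian networks. *Ann. Statist.*
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Heinrich, Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
- Hwang, Choe, Kwon, Lee (2024). On positivity condition for causal inference. *ICML*.
- Jamshidi, Etesami, Kiyavash (2024). Confounded budgeted causal bandits. *CLeaR*.
- Khan, Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*.
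- Kivva, Mokhtarian, Etesami, Kiyavash (2022). Revisiting the general identifiability problem. *UAI*.
- Kivva, Novik, Kiyavash (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.
- Lattimore, Lattimore, Reid (2016). Causal bandits: learning good interventions via causal inference. *NeurIPS*.
- Lattimore (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*.
- Lee, Correa, Bareinboim (2019). General identifiability with arbitrary surrogate experiments. *UAI*.
- Maiti, Nair, Sinha (2022). A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. *UAI*.
- Maringgele, Etesami (2026). Optimal experiments for partial causal effect identification. arXiv:2605.06993.
- Nair, Patil, Sinha (2021). Budgeted and non-budgeted causal bandits. *AISTATS*.
- Pearl, Mackenzie (2018). *The Book of Why*. Basic Books.
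- Rosset, Gisin, Wolfe (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.*
- Shpitser, Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Tian, Pearl (2002). A general identification condition for causal effects. *AAAI*.
- Tian, Pearl (2003). On the identification of causal effects. UCLA Technical Report R-290-L.
- Zhang, Tian, Bareinboim (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

## Appendix A. Technical preliminaries

We use that $H^2\le2$, that $\|P-Q\|_1\le2H(P,Q)$, and that marginalization does not increase $H$.

**Lemma 9.** *For any learner with budget $B$, the laws of $\hat a$ under $M$ and $M'$ have total variation distance at most $\sqrt{B\,d(M,M')}$.*

*Proof.* Write $d=d(M,M')$. We may assume $Bd\le1$ and condition on the learner's internal randomness. We show by induction on $\lfloor B\rfloor$ that the two laws of the history satisfy $\sum\sqrt{\mathbb P\mathbb P'}\ge1-Bd/2$. This is clear if no arm is pulled. If the first arm is $a$, the sum is at least
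$$(1-c_ad/2)\big(1-(B-c_a)d/2\big)\ge1-Bd/2.$$
Thus $H^2(\mathbb P,\mathbb P')\le Bd$, and total variation is at most $H$. ∎

**Lemma 10.** *In Algorithm 1:*

*(a) The true model satisfies $\mathbb E_M\exp(\Lambda(M)/2^{n+1})\le3|\mathcal A|$.*

*(b) If $\Lambda(M'),\Lambda(M'')\le\ell$, then $d(M',M'')\le(4\ell+2)|\mathcal A|/B$.*

*Proof.* (a) Let $\xi=N_a\big(\hat P_a(\mathbf v)^{1/2}-P_a(\mathbf v)^{1/2}\big)^2$. The Chernoff bound and the inequality $\mathrm{KL}\ge H^2$ give $\Pr(\xi\ge s)\le2e^{-s}$. Hence $\mathbb Ee^{\xi/2}\le3$. Apply Jensen's inequality to the average over the $2^n$ values of $\mathbf v$, and sum over arms.

(b) The triangle inequality gives $N_aH^2(P'_a,P''_a)\le4\ell$. Now use $H^2\le2$ and $N_a+1\ge B/(|\mathcal A|c_a)$. ∎

**Lemma 11.** *Let $\mathbf R_1,\dots,\mathbf R_k\subseteq\mathbf V$, and let $F(\mathbf v,Q_1,\dots,Q_k)$ be bounded and Lipschitz in the distributions $Q_l$. Then*
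$$P\mapsto\sum_{\mathbf v}P(\mathbf v)\,F\big(\mathbf v,P(\cdot\mid\mathbf r_1),\dots,P(\cdot\mid\mathbf r_k)\big)$$
*is Lipschitz in $\|\cdot\|_1$, where $\mathbf r_l$ is the restriction of $\mathbf v$ to $\mathbf R_l$.*

*Proof.* Define conditionals arbitrarily on null events. We have
$$P(\mathbf r)\,[P(\cdot\mid\mathbf r)-P'(\cdot\mid\mathbf r)]=[P(\cdot,\mathbf r)-P'(\cdot,\mathbf r)]+[P'(\mathbf r)-P(\mathbf r)]\,P'(\cdot\mid\mathbf r).$$
So the $P$-expected $L^1$ distance between the conditionals is at most $2\|P-P'\|_1$. Replace the conditionals one at a time, and then replace the outer weight. ∎

**Lemma 12.** *Let $U_1,\dots,U_{2p}$ be independent. Let $\psi_j(U_{2j-1},U_{2j})$ for $j\le p$ and $\phi_j(U_{2j},U_{2j+1})$ for $j<p$ take values in $[0,1]$. Define*
$$\kappa(U_1,U_{2p})=\mathbb E\Big[\prod_j\psi_j\prod_j\phi_j\ \Big|\ U_1,U_{2p}\Big].$$
*If $\mathbb E\kappa>0$, there are nonnegative functions $\kappa_1,\kappa_2$ with*
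$$\mathbb E\kappa\cdot\mathbb E\big|\kappa-\kappa_1(U_1)\kappa_2(U_{2p})\big|\le4^p\prod_j\min\{\mathbb E\psi_j,\,1-\mathbb E\psi_j\}.$$

*Proof.* For a function $F(u,w)$, define its minor
$$\wedge F=F(u,w)F(\tilde u,\tilde w)-F(u,\tilde w)F(\tilde u,w),$$
where tildes denote independent copies. Let $\circ$ denote multiplication followed by averaging over the shared middle arguments. Expanding both sides gives the Cauchy–Binet identity $\wedge(F\circ G)=\frac12(\wedge F)\circ(\wedge G)$.

Now $\kappa=\psi_1\circ\phi_1\circ\cdots\circ\psi_p$. Since $|\wedge\phi_j|\le1$ and the $\psi_j$ have disjoint arguments,
$$\mathbb E|\wedge\kappa|\le\prod_j\mathbb E|\wedge\psi_j|.$$
On $[0,1]^4$, a minor is 1-Lipschitz in each entry, and it vanishes on constant matrices. Comparing $\psi_j$ with the constants $0$ and $1$ gives $\mathbb E|\wedge\psi_j|\le4\min\{\mathbb E\psi_j,1-\mathbb E\psi_j\}$.

Finally, take $\kappa_1=\mathbb E[\kappa\mid U_1]$ and $\kappa_2=\mathbb E[\kappa\mid U_{2p}]/\mathbb E\kappa$. Then $(\mathbb E\kappa)(\kappa-\kappa_1\kappa_2)$ is the average of $\wedge\kappa$ over the two copies. ∎

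## Appendix B. Proofs of Section 3

Let $\Gamma$ be the minimum value in line 3 of Algorithm 1. For the true model, $\Delta_M(\hat a)\le\Gamma\exp(\Lambda(M)/2^{n+1})$. By Lemma 10(a),
$$\Gamma\le\Gamma_0\text{ for all data}\quad\Longrightarrow\quad\mathbb E_M\Delta_M(\hat a)\le3|\mathcal A|\,\Gamma_0.\tag{1}$$

**Lemma 13.** *Let $\rho$ be nondecreasing, with $\rho(st)\le s\rho(t)$ for $s\ge1$. Suppose $|\mu_a-\mu'_a|\le\rho(d(M,M'))$ for all $M,M'\in\mathcal M$ and $a\in\mathcal A_r$. Then Algorithm 1 has expected regret at most $C\rho(1/B)$, where $C$ depends only on $n$ and $|\mathcal A|$.*

*Proof.* Choose $\hat M$ with $\Lambda(\hat M)\le\inf\Lambda+1$, and let $a$ be optimal in $\hat M$. By Lemma 10(b), every $M'$ satisfies
$$\Delta_{M'}(a)\le2\rho\big(d(\hat M,M')\big)\le2|\mathcal A|\,\big(4\Lambda(M')+6\big)\,\rho(1/B).$$
The function $(4\ell+6)\exp(-\ell/2^{n+1})$ is bounded on $\ell\ge0$. So $\Gamma\le C\rho(1/B)$, and (1) applies. ∎

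**Proof of Theorem 1.** Define
$$\omega(t)=\sup\Big\{\min_{a\in\mathcal A_r}\Delta_{M_a}(a)\ :\ M_a\in\mathcal M,\ d(M_a,M_b)\le t\ \text{ for all }a,b\in\mathcal A_r\Big\}.$$
This function is nondecreasing and at most one.

*Step 1: $\omega$ controls the regret.* Take a family $(M_a)$ that is admissible at $t=1/(4|\mathcal A|^2B)$, and fix one member. Under that member, any given learner recommends some arm $a$ with probability at least $1/|\mathcal A|$. By Lemma 9, it recommends $a$ under $M_a$ with probability at least $1/(2|\mathcal A|)$. Hence
$$R^*(B)\ge\frac1{2|\mathcal A|}\,\omega\Big(\frac1{4|\mathcal A|^2B}\Big).\tag{2}$$

Next, let $\ell=2^{n+1}\log B$. We claim that
$$\Gamma\le\max\big\{1/B,\ \omega\big((4\ell+2)|\mathcal A|/B\big)\big\}.\tag{3}$$
Otherwise, each $a\in\mathcal A_r$ has a model $M_a$ whose discounted regret exceeds both terms. Exceeding the first forces $\Lambda(M_a)\le\ell$. By Lemma 10(b), exceeding the second then contradicts the definition of $\omega$.

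*Step 2: a finite parametrization.* The vector $(P_a(\mathbf v))_{a,\mathbf v}$ is an average over the value of any one hidden variable. By Carathéodory's theorem, that variable can be given a distribution on at most $|\mathcal A|2^n+1$ of its values without changing the vector. Do this for each hidden variable in turn. The overlap constraints are preserved.

Parametrize the hidden distributions by stick-breaking, and the mechanisms by their entries $f_V(1\mid\cdot)\in[\alpha_V,1-\alpha_V]$. The parameter set is a closed box. Each $P_a(\mathbf v)$ is a polynomial that is affine in every coordinate. By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic.

*Step 3: $\omega(t)\ge\sqrt t/C$ for small $t$.* The function $F=\max_{a\in\mathcal A_r}\mu_a$ is convex and piecewise affine on each axis-parallel segment of the open box. Suppose it is affine on all of them. Then $F$ is a polynomial, and $\prod_{a\in\mathcal A_r}(F-\mu_a)=0$ implies $F=\mu_a$ for one arm $a$. By continuity this holds on the closed box, so the instance is trivial.

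Therefore the slope of $F$ jumps by some $\sigma>0$ at an interior point of some segment. Let $M_+$ and $M_-$ lie at a small distance $h$ on either side. Each $\mu_a$ is affine on the segment, so
$$\Delta_{M_+}(a)+\Delta_{M_-}(a)\ge\sigma h\qquad\text{for all }a\in\mathcal A_r.$$
In the open box, every outcome consistent with an arm has positive probability. Thus $d(M_+,M_-)\le Ch^2$. Choosing each $M_a$ from $\{M_+,M_-\}$ gives $\omega(Ch^2)\ge\sigma h/2$.

*Step 4: the exponent.* A positive semialgebraic function on an interval $(0,t_0)$ is asymptotic, as $t\downarrow0$, to a positive multiple of $t^\gamma$ with $\gamma$ rational (Basu et al., 2006, Section 3.3). Boundedness and Step 3 give $0\le\gamma\le1/2$. The theorem follows from (1)–(3). ∎

## Appendix C. Proofs of Section 4

The arguments apply to both $\mathcal G_{p,m}$ and $\mathcal G^+_{p,m}$. Let $U_Y$ be the hidden variable on $S_1\leftrightarrow Y$, and put $g=f_Y(1\mid x,U_Y)$. Then $\mu_x=\mathbb Eg$.

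A relay shares its hidden variables only with links, and no link is an ancestor of any $S_j$. Hence $P_a(Z_{ij}=z\mid S_j=s)=\pi_{ij}(z\mid s)$ under every arm, whenever the left side is defined. We also have
$$\nu_{ij}(s):=\min_z\pi_{ij}(z\mid s)\le\beta_{ij}.\tag{4}$$
Indeed, choose $z$ with $\pi_{ij}(z\mid-s)\ge1/2$. Then $\beta_{ij}\ge\min\{\pi_{ij}(z\mid s),1/2\}\ge\nu_{ij}(s)$.

**Proof of Lemma 5.** Write $P=P_a$ and $\mathbf O=\mathbf V\setminus\{X,Y,W_i\}$. Call $Z_{i1},L_{i1},\dots,L_{i,p-1},Z_{ip}$ the *inner segment* of detour $i$. Let $\mathbf N$ consist of this segment and $S_2,\dots,S_p$. Define
$$h(s_1,\mathbf n)=\frac{P(\mathbf n\mid s_1)^2}{\sum_{\tilde{\mathbf n}}P(\tilde{\mathbf n}\mid s_1)^3},$$
$$\Phi(P)=\mathbb E\Big[h(S_1,\mathbf N)\frac{\mathbf 1\{X=x,Y=1\}}{P(X=x\mid\mathbf O)}\Big],\qquad b(P)=\mathbb E\prod_j\nu_{ij}(S_j).$$
The denominator of $h$ is at least $4^{-n}$, and $P(X=x\mid\mathbf O)\ge1/4$ on $\mathcal M$. By Lemma 11, both $\Phi$ and $b$ are Lipschitz functions of $P$ on $\mathcal M$.

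It suffices to prove, for every model in $\mathcal M$, that
$$|\Phi(P)-\mu_x|\le C\,b(P).\tag{5}$$
Applying (5) to $M$ and $M'$ then gives $|\mu_x-\mu'_x|\le C\big(b(P)+\|P-P'\|_1\big)$, and (4) gives $b(P)\le\prod_j\beta_{ij}$.

*Reduction to a covariance.* The variables $\mathbf N$ are generated from $S_1$, private noise, and hidden variables adjacent to relays. These last two sources are independent of $(S_1,U_Y)$. Thus $\mathbb E[h\mid S_1,U_Y]=1$, and $\mu_x=\mathbb E[hg]$.

For fixed $\mathbf o$, let $e=f_X(x\mid\mathbf{pa},\mathbf u)$, viewed as a function of the hidden variables. Then
$$\Phi(P)=\sum_{\mathbf o}hP(\mathbf o)\frac{\mathbb E[eg\mid\mathbf o]}{\mathbb E[e\mid\mathbf o]},\qquad\mu_x=\sum_{\mathbf o}hP(\mathbf o)\,\mathbb E[g\mid\mathbf o].$$
Consequently,
$$|\Phi(P)-\mu_x|\le4\sum_{\mathbf o}h\,P(\mathbf o)\,|\mathrm{Cov}(e,g\mid\mathbf o)|.\tag{6}$$

*The covariance passes through the inner segment.* Fix $\mathbf o$ with $P(\mathbf o)>0$. Let $U_1,\dots,U_{2p}$ be the hidden variables adjacent to the relays of row $i$, in their order along the detour. Let $\psi_j$ and $\phi_j$ be the mechanisms of $Z_{ij}$ and $L_{ij}$ evaluated at $\mathbf o$. Take $\kappa,\kappa_1,\kappa_2$ from Lemma 12.

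The number $\mathbb E\kappa$ is the probability that the inner segment produces its values in $\mathbf o$ when its parents are held at their values in $\mathbf o$. This event is independent of $S_1$ and is implied by $(S_1,\mathbf N)=(s_1,\mathbf n)$. So $\mathbb E\kappa\ge P(\mathbf n\mid s_1)>0$. Also $\mathbb E\psi_j=\pi_{ij}(z_{ij}\mid s_j)$. Lemma 12 yields
$$\mathbb E|\kappa-\kappa_1\kappa_2|\le\frac{4^p\prod_j\nu_{ij}(s_j)}{P(\mathbf n\mid s_1)}.\tag{7}$$

Deleting $W_i$ and the inner segment leaves no bidirected path from $X$ to $Y$. Integrate out $U_2,\dots,U_{2p-1}$. The remaining hidden variables split into a left group, containing $U_1$ and the arguments of $e$, and a right group, containing $U_{2p}$ and $U_Y$.

Their law on the event $\mathbf O=\mathbf o$ is a measure $\tau$ of mass $P(\mathbf o)$. Its density with respect to their product law is $F_{\rm left}\,\kappa\,F_{\rm right}$, where the outer factors are products of the other mechanisms. Let $\tau^0$ be the product measure obtained by replacing $\kappa$ with $\kappa_1\kappa_2$.

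Bound every mechanism in the outer factors by one, except that of $S_1$. The hidden variables of $S_1$ are independent of $(U_1,U_{2p})$, so
$$\|\tau-\tau^0\|_1\le P(s_1)\,\mathbb E|\kappa-\kappa_1\kappa_2|.\tag{8}$$

Let $\bar g$ be the normalized mean of $g$ under $\tau$. Let $\bar e$ be the normalized mean of $e$ under $\tau^0$, or zero if $\tau^0=0$. The function $(e-\bar e)(g-\bar g)$ is bounded by one in absolute value. Its $\tau$-integral is $P(\mathbf o)\mathrm{Cov}(e,g\mid\mathbf o)$, and its $\tau^0$-integral is zero. Therefore
$$P(\mathbf o)\,|\mathrm{Cov}(e,g\mid\mathbf o)|\le\|\tau-\tau^0\|_1.\tag{9}$$

Since $h\le4^nP(\mathbf n\mid s_1)^2$, inequalities (7)–(9) bound each summand of (6) by $C\,P(s_1,\mathbf n)\prod_j\nu_{ij}(s_j)$. Each pair $(s_1,\mathbf n)$ occurs in at most $2^n$ summands. This proves (5). ∎

**Proof of Lemma 6.** Put $r=\prod_i\beta_{ij}$ and $H=H(P_{e_j},P'_{e_j})$. We may assume that $r>0$ and $\delta:=H/\sqrt r\le1$, since the claim is otherwise immediate. Choose $z_i$ attaining the maximum in $\beta_{ij}$, and set
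$$\pi(s)=\prod_i\pi_{ij}(z_i\mid s)\ge r.$$

Let $Q$ be the law of $(S_j,X,Y)$ when we apply $e_j$ and also set column $j$ to $\mathbf z$. Under this intervention, $S_1$ is not an ancestor of $X$. Hence $X$ is independent of $U_Y$, and
$$\mu_x=Q(Y=1\mid X=x),\qquad Q(X=x)\ge1/4.\tag{10}$$

Under $e_j$, we can sum out $K$ and then all links. The hidden variables of each relay then occur only in that relay's mechanism. Therefore
$$P_{e_j}(s,\mathbf z,\tilde x,y)=\pi(s)\,Q(s,\tilde x,y)\qquad\text{for all }s,\tilde x,y.$$
Moreover, $S_j$ has the same law under $Q$ as under $P_{e_j}$. These identities and (10) also hold for $M'$, with the same $\mathbf z$.

Let $w(s)=\pi'(s)/\pi(s)$. Keeping only outcomes whose column equals $\mathbf z$ gives $\|\sqrt Q-\sqrt{wQ'}\|_2\le\delta$. By Cauchy–Schwarz,
$$\|Q-wQ'\|_1\le\delta(2+\delta)\le3\delta.$$
Since $w$ depends only on $s$,
$$\|wQ'-Q'\|_1=\sum_s|w(s)Q'(s)-Q'(s)|\le3\delta+\sum_s|Q(s)-Q'(s)|\le3\delta+2H\le5\delta.$$
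Thus $\|Q-Q'\|_1\le8\delta$, and (10) gives $|\mu_x-\mu'_x|\le C\delta$. ∎

**Upper bounds in Theorems 3 and 7.** In Theorem 3, take all $c_j=1$. Define
$$\rho(t)=\min\Big\{\sqrt{ct},\ \min_{J\subseteq[p]}\Big(\prod_{j\in J}c_jt\Big)^{1/(2|J|+m)}\Big\},$$
omitting $\sqrt{ct}$ if $c=\infty$. In both theorems the claimed rate is $\rho(1/B)$. The function $\rho$ is nondecreasing, satisfies $\rho(st)\le s\rho(t)$ for $s\ge1$, and is at least $\min\{1,\sqrt t\}$.

Fix $M,M'$, and put
$$t=d(M,M'),\qquad\delta=|\mu_x-\mu'_x|,\qquad b=\min_i\prod_j\beta_{ij},\qquad r_j=\prod_i\beta_{ij}.$$
Lemmas 5 and 6 give $\delta\le C(\sqrt t+b)$ and $\delta^2r_j\le Cc_jt$. Multiplying the array $(\beta_{ij})$ by rows and by columns gives, for every $J$,
$$b^m\le\prod_{i,j}\beta_{ij}\le\prod_{j\in J}r_j.$$
If $b\le\sqrt t$, then $\delta\le C\min\{1,\sqrt t\}\le C\rho(t)$. Otherwise $\delta\le Cb$, and
$$\delta^{m+2|J|}\le C\prod_{j\in J}(\delta^2r_j)\le C\prod_{j\in J}(c_jt).$$
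When $c$ is finite, we also have $\delta\le\sqrt{ct}$ directly. So $\delta\le C\rho(t)$ in all cases.

In Theorem 3, every other recommendable arm costs one. Its two rewards differ by at most $\min\{1,\sqrt t\}\le\rho(t)$. Lemma 13 completes both proofs. ∎

## Appendix D. Proofs of Section 5

**Lemma 14.** *Let $f^0_V$ be mechanisms that ignore hidden variables. Let $\mathbf T_1,\dots,\mathbf T_k$ be sets containing $Y$, each connected by its own bidirected edges. For $V\in\mathbf T_r$, let $\eta^r_V$ be a function of the parents of $V$. Assume, pointwise, that*
$$\sum_r|\eta^r_V|\le2\min_vf^0_V(v\mid\cdot).$$
*Then there is a model with $|f_V-f^0_V|\le\frac12\sum_r|\eta^r_V|$ and the following property. For an arm $a$ that sets the variables $\mathbf E$, the distribution $P_a$ is supported within the support of $P^0_a$, and*
$$\frac{P_a(\mathbf v)}{P^0_a(\mathbf v)}=1+\sum_{r:\ \mathbf T_r\cap\mathbf E=\emptyset}\ \prod_{V\in\mathbf T_r}\frac{v\,\eta^r_V}{2f^0_V(v\mid\mathbf{pa})}.\tag{11}$$

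*Proof.* For each $r$ and each bidirected edge $\ell$ inside $\mathbf T_r$, include an independent fair sign $U^r_\ell$ in the hidden variable of $\ell$. Set
$$f_V(v\mid\mathbf{pa},\mathbf u)=f^0_V(v\mid\mathbf{pa})+\frac v2\sum_{r:\,V\in\mathbf T_r}\eta^r_V\prod_{\ell\ni V}U^r_\ell,$$
where the product is over edges inside $\mathbf T_r$. These are valid mechanisms, and they vanish wherever $f^0_V$ does.

Expand $\prod_{V\notin\mathbf E}f_V$, so that each variable selects its base term or an index $r$. Suppose the variables selecting $r$ form a nonempty proper subset of $\mathbf T_r$. By connectivity, some sign $U^r_\ell$ then occurs exactly once, and the term has mean zero. Since all the sets contain $Y$, at most one index can be selected by its whole set. In such a term every sign occurs twice. This gives (11). ∎

**Proof of Lemma 8.** We apply Lemma 14 to the base model with $2m+3$ sets. Within each set, $\eta_V=\lambda$ unless stated otherwise. A fair variable contributes the factor $v\eta_V$ to (11). On the base support, $w_i\bar w_i=1$, and $I_{p+1}=1$ implies $s_1=\dots=s_p=-1$.

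1. Take $\mathbf T=\{Y\}$ and $\eta_Y=\varepsilon x/2$. The contribution is $\varepsilon xy/2$.

2. Take $\mathbf T=\{S_1,Y\}$ and $\eta_Y=-\varepsilon x/(2\lambda)$. The contribution is $-\varepsilon xys_1/2$. Sets 1 and 2 together give $\varepsilon xyI_1$.

3. Take $\mathbf T$ to be the spine, with $\eta_X=\lambda I_{p+1}\prod_i\bar w_i$ and $\eta_Y=\varepsilon\lambda^{1-|\mathbf T|}$. The contribution is $\varepsilon xys_1I_{p+1}=-\varepsilon xyI_{p+1}$.

4. For each $i$, take $\mathbf T$ to consist of $K$, the links and relays of detour $i$, and the spine without $W_i$. Set
$$\eta_{Z_{ij}}=\lambda\beta_jI_j,\qquad\eta_K=\lambda\prod_{j=0}^pl_{ij}\prod_{j=1}^pz_{ij}f^0_{Z_{ij}}(z_{ij}\mid-1),$$
$$\eta_X=\lambda\bar kI_{p+1}\prod_{i'\ne i}\bar w_{i'},\qquad\eta_Y=\varepsilon\lambda^{1-|\mathbf T|}\prod_j(2/\beta_j).$$
The factors of $K$, the links and the relays multiply to $\lambda^{2p+2}k\prod_j(\beta_jI_j/2)$. The full contribution is therefore $-\varepsilon xy\,k\bar k\,I_{p+1}$.

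5. For each $i$, add $W_i$ to the set in item 4. Multiply its $\eta_X$ by $\bar w_i$ and its $\eta_Y$ by $-1/\lambda$. The contribution is $+\varepsilon xy\,k\bar k\,I_{p+1}$.

Each $\eta_V$ depends only on the parents of $V$. The bound on $\varepsilon$ gives $|\eta_V|\le\lambda$ throughout. At a fair variable, $\sum_r|\eta^r_V|\le(2m+3)\lambda=1/2$. At a relay, the sum is at most $2\lambda\beta_jI_j$. Hence Lemma 14 applies and gives $f_X\ge1/4$, so the model belongs to $\mathcal M$.

It remains to add the contributions. Sets 1 and 2 survive under every arm.

- Under $do(X=x)$, no other set survives. The total is $\varepsilon xyI_1$.
- Under $a_0$ and the arms that set $\bar K$, all sets survive. Items 4 and 5 cancel for each $i$. The total is $\varepsilon xy(I_1-I_{p+1})$.
- Under $do(W_i=\pm1)$, the only other survivor is item 4 for row $i$. Here $k\bar k=1$, so the total is again $\varepsilon xy(I_1-I_{p+1})$. ∎

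**Lower bounds in Theorems 3 and 7.** Compare $M_\varepsilon$ and $M_{-\varepsilon}$ for $\varepsilon>0$. By Lemma 8, the rewards of each arm in these models have the form $\frac12\pm g_a$. For $a=do(X=x)$, we have $g_a=\varepsilon x/4$. Hence every recommendable arm satisfies
$$\Delta_{M_\varepsilon}(a)+\Delta_{M_{-\varepsilon}}(a)=\max_{b\in\mathcal A_r}g_b-\min_{b\in\mathcal A_r}g_b\ge\varepsilon/2.$$
If $B\,d(M_\varepsilon,M_{-\varepsilon})\le1/4$, Lemma 9 shows that the two laws of $\hat a$ have common mass at least $1/2$. Then $R^*(B)\ge\varepsilon/8$.

Since $(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon})^2\le2\varepsilon^2$, Lemma 8 also gives
$$H^2(P^\varepsilon_a,P^{-\varepsilon}_a)\le2\varepsilon^2P^0_a(\chi_a\ne0).$$
Let $\rho=\rho(1/B)\le1$ be the claimed rate. Put $\sigma=\lambda^n4^{-p}$ and $\varepsilon=\sigma\rho$. This choice is allowed in Lemma 8 whenever $\prod_j(2\beta_j)\ge\rho$.

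*Theorem 3.* Take all $\beta_j=\rho^{1/p}/2$. Every arm that leaves $X$ free has $P^0_a(\chi_a\ne0)\le p\rho^{m/p}$. Thus
$$B\,d\le2\sigma^2\max\{pB\rho^{2+m/p},\ B\rho^2/c\}\le2p\sigma^2\le1/4.$$

*Theorem 7.* Take $2\beta_j=\min\{1,c_j/(B\rho^2)\}^{1/m}$. For $J=\{j:c_j<B\rho^2\}$, the definition of $\rho$ gives
$$\prod_j(2\beta_j)^m=\prod_{j\in J}\frac{c_j}{B\rho^2}\ge\rho^m,$$
as required. Under $a_0$ and $do(W_i=\pm1)$, the variables $D_j$ transmit $S_1$ without error, so $\chi_a=0$. Under $e_j$, only column $j$ can cause a drop, so $P^0_{e_j}(\chi_{e_j}\ne0)\le\beta_j^m$. Therefore
$$B\,d\le2\sigma^2\max\Big\{\max_jB\rho^2\beta_j^m/c_j,\ B\rho^2/c\Big\}\le2\sigma^2\le1/4.$$

In both cases, $R^*(B)\ge\sigma\rho/8$. ∎

**Proof of Corollary 4.** Theorem 1 excludes all other exponents. For a rational $u/v\in(0,1/2)$, apply Theorem 3 with $p=u$, $m=v-2u$ and $c=\infty$.

For the endpoints, use the graph $X\to Y$, $X\leftrightarrow Y$, with arms $a_0$ and $do(X=\pm1)$. Apply Lemma 14 to fair base mechanisms and two sets. The first is $\{Y\}$, with $\eta_Y=\pm x/4$. The second is $\{X,Y\}$, with $\eta_X=1/2$ and $\eta_Y=\mp1/2$.

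The two choices of sign give the same observational distribution and have $\mu_x=\frac12\pm\frac x8$. So the instance is nontrivial. Its exponent is $0$ when $c=\infty$ and $1/2$ when $c=1$. ∎

## Appendix E. Graphs without hidden confounders

**Proof of Proposition 2.** Fix $M\in\mathcal M$ and an arm $a\in\mathcal A_r$ that sets $\mathbf E$. Let $V\notin\mathbf E$ be $Y$ or have a directed path to $Y$ avoiding $\mathbf E$. Let $\mathcal B_V$ be the set of finite-cost arms that leave $V$ free. We first show that every value $\mathbf{pa}$ of the parents of $V$ satisfies
$$P_a(\mathbf{pa})\le C\max_{b\in\mathcal B_V}P_b(\mathbf{pa}),\tag{12}$$
with $C$ independent of $M$.

Take $\mathbf v$ extending $\mathbf{pa}$ with $P_a(\mathbf v)>0$. Define $M^\circ\in\mathcal M$ as follows. A variable $R$ with $\alpha_R>0$ is a fair sign. Any other variable $R$ is deterministic. It outputs its value in $\mathbf v$ if $R\notin\mathbf E$ and its parents agree with $\mathbf v$. Otherwise it outputs a most likely value under its mechanism in $M$. Then $P^\circ_a(\mathbf v)>0$.

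Suppose $P^\circ_b(\mathbf{pa})=0$ for every $b\in\mathcal B_V$. Along the path from $V$ to $Y$, let each variable after $V$ copy its predecessor with probability $1-\max_R\alpha_R>1/2$. This does not change the law of the parents of $V$ under any arm. Varying $f_V(\cdot\mid\mathbf{pa})$ now changes $\mu_a$ but changes no finite-cost distribution. That contradicts the hypothesis.

Hence there are $b\in\mathcal B_V$ and $\tilde{\mathbf v}$ extending $\mathbf{pa}$ with $P^\circ_b(\tilde{\mathbf v})>0$. Let $\alpha$ be the minimum of $1/2$ and the positive overlap levels. In $M$, each mechanism factor of $P_b(\tilde{\mathbf v})$ is either at least $\alpha$ or equal to the corresponding factor of $P_a(\mathbf v)$. Thus $P_b(\mathbf{pa})\ge\alpha^nP_a(\mathbf v)$. Summing over $\mathbf v$ proves (12).

Now couple $M$ and another model $M'$ under $a$, in topological order, until their first disagreement among the variables $V$ above. This gives
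$$|\mu_a-\mu'_a|\le\sum_V\sum_{\mathbf{pa}}P_a(\mathbf{pa})\,\big|f_V(1\mid\mathbf{pa})-f'_V(1\mid\mathbf{pa})\big|.$$
For $b\in\mathcal B_V$, the identity in the proof of Lemma 11 gives
$$P_b(\mathbf{pa})\,\big|f_V(1\mid\mathbf{pa})-f'_V(1\mid\mathbf{pa})\big|\le2\|P_b-P'_b\|_1.$$
Together with (12), these inequalities imply $|\mu_a-\mu'_a|\le C\sqrt{d(M,M')}$. Lemma 13 completes the proof. ∎
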